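# The Newton convergence radius of $P_*(\kappa)$-weighted linear complementarity problems: worst-case examples and matching bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to an absolute constant, how far from the solution of a $P_*(\kappa)$-weighted linear complementarity problem the full-Newton iteration based on $\varphi(t)=\sqrt t$ may be started. Let $n\ge2$, and let $\rho$ be the ratio of the largest to the smallest entry of the positive weight vector. For strictly feasible starting points and the usual proximity measure, the worst-case radius of convergence lies between $1/(96\sqrt{(1+4\kappa)\rho})$ and $1/\sqrt{(1+4\kappa)\rho}$. The standard estimate certifies only a radius of order $1/((1+4\kappa)\rho)$. The worst-case radius of holomorphy of the solution, under relative changes of the weights, has the same square-root order. We then consider the predictor-corrector algorithm of Zhang, Chi, Zhang and Yang, with its targets kept on the weighted central path. The factor $1+4\kappa'$ in its iteration bound can be replaced by $\sqrt{1+4\kappa'}$, and an example shows that no constant update parameter gives a smaller order.

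**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; full-Newton step; radius of convergence; predictor-corrector algorithm; lower bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

A weighted linear complementarity problem (WLCP) asks for two nonnegative vectors that satisfy a linear system and have a prescribed componentwise product $\omega$. Potra introduced this model for equilibrium problems [1] and extended it to sufficient matrices [2]. For the monotone case, E.-Nagy, Illés, Nesterov and Rigó [3] developed an interior-point algorithm (IPA) in the parabolic target space. Beyond that case, the analysis of IPAs rests on the $P_*(\kappa)$-matrices of Kojima, Megiddo, Noma and Yoshise [4].

Zhang, Chi, Zhang and Yang [5] proposed a predictor-corrector (PC) IPA for $P_*(\kappa)$-WLCP that uses Darvay's function $\varphi(t)=\sqrt t$ [6]. A related algorithm appears in [7]. The estimates of [5] are governed by
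$$1+4\kappa'=(1+4\kappa)\frac{\max(x^0s^0)}{\min\omega},$$
where $(x^0,s^0)$ is the initial point. Their Lemma 5 guarantees that a full-Newton step reduces the proximity measure within a radius of order $1/(1+4\kappa')$. Their update parameter accordingly has order $1/((1+4\kappa')\sqrt n)$.

A linear dependence on $\kappa$ was long the best known even without weights [4, 8]. E.-Nagy and Végh [9] replaced $\kappa$ by its best value under row scaling. Recently, Ma, Végh and Vladu [10] proved that
$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
Newton steps reduce the duality gap of an unweighted problem by a constant factor. They measure errors in a changing weighted norm, built from a theorem of Rump, in which Newton's method does not depend on $\kappa$. The square root of $\kappa$ comes at the price of a higher power of $n$.

In view of these results, we ask how far the estimates of [5] can be improved without changing the search direction. Put $K=1+4\kappa$ and $\rho=\max\omega/\min\omega$. For positive weights, strictly feasible starting points and $n\geq2$, we prove the following.

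1. The worst-case radius of convergence of the full-Newton iteration is $1/\sqrt{K\rho}$ up to a factor 96. There is no loss in $n$ and no logarithmic factor (Theorems 6 and 11).
2. The solution extends holomorphically to relative perturbations of the weights of norm less than $1/(128\sqrt{K\rho})$. In general it does not extend to norm $3/\sqrt{K\rho}$ (Theorem 7 and Example 2).
3. If $x^0s^0\ge\omega$, the PC IPA of [5], with the target update specified in Sect. 2.2, admits an update parameter of order $1/\sqrt{(1+4\kappa')n}$. The resulting iteration bound has optimal worst-case order among constant update parameters (Theorems 10 and 12).

For unweighted problems with a centered start, the same analysis shows that $O(\sqrt{(1+\kappa)n})$ full-Newton steps halve the gap (Theorem 8). This improves the bound of [10].

The examples are elementary, and the main work is to show that no instance is substantially worse. The idea of using a changing norm only in the analysis is due to [10], but our norm is constructed differently. We represent all successive second-order corrections as averages of solutions of absolute value equations with one common small input. Such equations were studied by Rohn [11]. Choosing sign functions topologically to match moments is in the spirit of the Hobby–Rice theorem [12]. The estimate was suggested by the total variance bound for Markov chains used in [13].

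Sect. 2 describes the Newton step and the algorithm. Sect. 3 proves feasibility, convergence and the complexity bounds. The examples are in Sect. 4, and Sect. 5 concludes.

We write $e$ for the all-one vector, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. Products, quotients, roots, absolute values and inequalities of vectors are componentwise. The smallest and largest entries of $u$ are $\min u$ and $\max u$, and $\alpha_+=\max\{\alpha,0\}$. Logarithms are natural and arithmetic is exact.

## 2. Full-Newton steps for $P_*(\kappa)$-WLCP

In this section we write the corrector and the predictor as two cases of a single step.

### 2.1. The central path and the search direction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega>0$, the problem is to find $(x,s)$ with
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{2.1}$$
Throughout, $M$ is a $P_*(\kappa)$-matrix with $\kappa\ge0$, that is,
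$$\sum_i y_i(My)_i+4\kappa\sum_i\big(y_i(My)_i\big)_+\ge0\qquad\text{for all }y\in\mathbb R^n. \tag{2.2}$$
Two solutions satisfy $(x-x')(s-s')=-\omega(x-x')^2/(xx')$, so by (2.2) there is at most one.

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. For $(x^0,s^0)\in\mathcal F^0$, the weighted central path consists of the solutions for the weights
$$\omega(t)=tx^0s^0+(1-t)\omega,\qquad 0\le t\le1. \tag{2.3}$$
As in [5], the proximity measure is
$$\delta(x,s;\omega)=\big\|e-\sqrt{xs/\omega}\big\|.$$

Fix $(x,s)\in\mathcal F^0$ and set $\sigma=\sqrt{xs}$ and $d=\sqrt{x/s}$. We give each pair $(\Delta x,\Delta s)$ with $\Delta s=M\Delta x$ the coordinates $(p,r)$ defined by
$$\Delta x=d(p+r),\qquad \Delta s=(p-r)/d. \tag{2.4}$$
Then $\Delta x\Delta s=p^2-r^2$, and (2.2) becomes
$$\|r\|^2\le\|p\|^2+4\kappa\sum_i(p_i^2-r_i^2)_+. \tag{2.5}$$
In particular, $p=0$ forces $r=0$. Hence $\Delta x\mapsto p$ is a linear bijection, and $r=Qp$ for a matrix $Q$ that depends on $(x,s)$.

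For a vector $u>0$, Newton's method applied to $s=Mx+q$ and $\sqrt{xs}=u$ gives
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\sigma(u-\sigma). \tag{2.6}$$
We call $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ the *full-Newton step toward $u$*. In the coordinates (2.4), the second equation says that $p=u-\sigma$. With $f=Q(u-\sigma)$ we therefore have
$$x^+=d(u+f),\qquad s^+=(u-f)/d,\qquad x^+s^+=u^2-f^2. \tag{2.7}$$

The *full-Newton iteration* for (2.1) repeats the step toward $\sqrt\omega$. Its *worst-case radius of convergence* $\delta^*(\kappa,\omega)$ is the supremum of all $\delta$ with the following property: for every $P_*(\kappa)$-matrix $M$, every $q$ and every starting point in $\mathcal F^0$ of proximity at most $\delta$, the iterates stay in $\mathcal F^0$ and converge to the solution.

### 2.2. The corrector step and the predictor step

The corrector of [5] is the full-Newton step toward $\sqrt{\omega(t)}$. The predictor moves with step length $\theta t$ along the direction satisfying $s\Delta x+x\Delta s=-2xs$. By (2.6), this is the full-Newton step toward $(1-\theta t)\sqrt{xs}$.

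> **Algorithm 1.** A PC IPA for $P_*(\kappa)$-WLCP
>
> **Input:** $\varepsilon>0$, $\theta\in(0,\frac12)$, and $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge\omega$.
>
> Set $(x,s):=(x^0,s^0)$ and $t:=1$.
>
> **While** $\|xs-\omega\|>\varepsilon$:
>
> 1. (Corrector) Let $(x^+,s^+)$ be the full-Newton step from $(x,s)$ toward $\sqrt{\omega(t)}$.
> 2. (Predictor) Let $(x^p,s^p)$ be the full-Newton step from $(x^+,s^+)$ toward $(1-\theta t)\sqrt{x^+s^+}$.
> 3. Set $(x,s):=(x^p,s^p)$ and $t:=(1-2\theta)t$.

This differs from the printed algorithm in [5] in one respect. There, $\omega(t)$ is overwritten by $(1-2\theta t)\omega(t)$. That update keeps all targets proportional to $x^0s^0$, so they cannot approach a general $\omega$. We always compute $\omega(t)$ from (2.3). None of our proofs relies on the lemmas of [5].

## 3. Analysis of full-Newton steps for $P_*(\kappa)$-WLCP

By (2.7), a step turns the residual $g=u-\sigma$ into one of order $(Qg)^2$. Inequality (2.5) gives $\|Qg\|\le\sqrt K\|g\|$, and the standard analysis pays this factor at every step. We show that it has to be paid only once.

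### 3.1. Feasibility of the full-Newton step

In Lemmas 1–4, the point $(x,s)\in\mathcal F^0$ and its matrix $Q$ are fixed.

**Lemma 1.** Let $a\in\mathbb R^n$.

(a) If $|p-a|\le\frac12|Qp|$, then $\|Qp\|\le2\sqrt K\|a\|$.

(b) For every $\eta\in[-1,1]^n$, the equation $p=a+\frac12\eta|Qp|$ has a unique solution, which depends continuously on $\eta$.

*Proof.* (a) Let $r=Qp$. For each $i$,
$$p_i^2-r_i^2\le a_i^2+|a_i||r_i|-\tfrac34r_i^2\le\tfrac43a_i^2.$$
Hence (2.5) gives $\|r\|^2\le(\|a\|+\frac12\|r\|)^2+\frac{16}3\kappa\|a\|^2$, which rearranges to
$$\tfrac34\big(\|r\|-\tfrac23\|a\|\big)^2\le\tfrac43K\|a\|^2.$$
Thus $\|r\|\le(\frac23+\frac43\sqrt K)\|a\|\le2\sqrt K\|a\|$.

(b) Let $T(p)=p-\frac12\eta|Qp|$. For all $p$ and $p'$,
$$\big|(p-p')-(T(p)-T(p'))\big|\le\tfrac12|Q(p-p')|.$$
Part (a) then yields
$$\|p-p'\|\le(1+\sqrt K)\|T(p)-T(p')\|. \tag{3.1}$$
So the continuous map $T$ is injective and has closed image. The image is open by invariance of domain, and therefore $T$ is a bijection.

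If $p$ and $p'$ are the solutions for $\eta$ and $\eta'$, then by (a)
$$\|T(p)-T(p')\|=\tfrac12\big\|(\eta-\eta')|Qp'|\big\|\le\sqrt K\|a\|\,\|\eta-\eta'\|_\infty.$$
Continuity follows from (3.1). ∎

Call a finite sequence $g^0,\dots,g^m\in\mathbb R^n$ a *chain* if
$$\|g^0\|\le\frac1{32\sqrt K},\qquad |g^k|\le(Qg^{k-1})^2\quad(1\le k\le m). \tag{3.2}$$
The bound $\|Qg\|\le\sqrt K\|g\|$ alone would allow $\|Qg^1\|$ to have order $\sqrt K$. The next lemma excludes this and is the central estimate of the paper.

**Lemma 2.** Every chain satisfies $\|Qg^k\|\le2^{-k}/16$ for $0\le k\le m$.

*Proof.* We construct a random vector $r$ with $\|r\|\le1/16$ that has all the vectors $2^kQg^k$ as moments.

*Step 1: a family of random solutions.* Let $\xi=(\xi_0,\dots,\xi_m)$, where $\xi_0=1$ and $\xi_1,\dots,\xi_m$ are independent and uniform on $[-1,1]$. Let
$$Z=[-m-1,m+1]\times[-1,1]^m,$$
and let $\|\cdot\|_Z$ be the norm with unit ball $Z$. For $z=(z_1,\dots,z_n)\in Z^n$, define a random vector $\eta\in[-1,1]^n$ by
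$$\eta_i=\|z_i\|_Z\operatorname{sgn}(z_i^T\xi).$$
Lemma 1 with $a=g^0$ gives random vectors $y$ and $r$ such that
$$y=\tfrac12\eta|r|,\qquad r=Q(g^0+y),\qquad \|r\|\le\tfrac1{16}. \tag{3.3}$$
Put $y^k=\mathbb E[\xi_ky]$, $r^k=\mathbb E[\xi_kr]$ and $\nu_i=\mathbb E|r_i|$. By linearity,
$$r^0=Q(g^0+y^0),\qquad r^k=Qy^k\quad(1\le k\le m). \tag{3.4}$$

If $z_i\ne0$, then $z_i^T\xi\ne0$ almost surely. Also, $\eta_i\to0$ as $z_i\to0$. So at each fixed $z$, the vector $\eta$ is almost surely continuous in $z$. By Lemma 1(b) and dominated convergence, $y^k$ and $r^k$ are continuous functions of $z$.

*Step 2: the desired moments.* Let $b^0=0$. For $1\le k\le m$, let $b^k$ be the projection of $2^kg^k$ onto the box
$$\{b\in\mathbb R^n:\ |b|\le2^{2-k}(r^{k-1})^2\}.$$
These vectors are also continuous in $z$. Since $|r_i^{k-1}|\le\nu_i$, we have
$$\sum_{k=1}^m|b_i^k|\le4\nu_i^2. \tag{3.5}$$

*Step 3: matching the moments.* Define $F_i(z)=(b_i^k-y_i^k)_{k=0}^m\in\mathbb R^{m+1}$, and let $\Pi$ be the Euclidean projection onto $Z$. By Brouwer's theorem, there is $z\in Z^n$ with
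$$z_i=\Pi(z_i+F_i(z))\qquad\text{for all }i.$$
Thus $z_i$ maximizes the inner product with $F_i(z)$ over $Z$. We claim that every $F_i(z)$ is zero.

Suppose that $F_i(z)\ne0$. Then $\|z_i\|_Z=1$ and $z_i^TF_i(z)>0$. The random variable $X=z_i^T\xi$ satisfies
$$\mathbb P(|X|\le\alpha)\le\alpha\qquad(\alpha\ge0).$$
Indeed, if $|z_{ik}|=1$ for some $k\ge1$, this follows by conditioning on the other components of $\xi$. Otherwise $|z_{i0}|=m+1$, and then $|X|\ge1$. Using $|r_i|\le1/16$, we obtain
$$
\begin{aligned}
\sum_{k=0}^mz_{ik}y_i^k=\tfrac12\mathbb E\big[|X||r_i|\big]
&=\frac12\int_0^\infty\mathbb E\big[|r_i|\mathbf 1_{|X|>\alpha}\big]\,d\alpha\\
&\ge\frac12\int_0^\infty\Big(\nu_i-\frac\alpha{16}\Big)_+d\alpha=4\nu_i^2.
\end{aligned}
$$
On the other hand, $b^0=0$ and (3.5) give $\sum_kz_{ik}b_i^k\le4\nu_i^2$. Hence $z_i^TF_i(z)\le0$, a contradiction. So $y^k=b^k$ for all $k$.

*Step 4: identifying the moments.* We show by induction that $r^k=2^kQg^k$. For $k=0$, this follows from (3.4) and $y^0=0$. If it holds for $k-1$, then
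$$2^{2-k}(r^{k-1})^2=2^k(Qg^{k-1})^2\ge2^k|g^k|.$$
Hence $y^k=b^k=2^kg^k$, and (3.4) gives the claim for $k$. Finally, $\|r^k\|\le\mathbb E\|r\|\le1/16$. ∎

We now turn Lemma 2 into a norm. A norm $N$ on $\mathbb R^n$ is *absolute* if $N(g)=N(|g|)$. Such a norm is monotone: $|g|\le|g'|$ implies $N(g)\le N(g')$ [14]. Put
$$\widehat N(f)=N(f^2)^{1/2}.$$
We say that an absolute norm $N$ is *adapted at $(x,s)$* if
$$\|g\|\le N(g)\quad\text{and}\quad\widehat N(Qg)\le N(g)\qquad\text{for all }g. \tag{3.6}$$
The first condition also gives $\|f\|_\infty\le\widehat N(f)$. The standard analysis corresponds to the adapted norm $K\|\cdot\|$.

**Lemma 3.** (a) If $N$ is an absolute norm, then $N(ff')\le\widehat N(f)\widehat N(f')$, and $\widehat N$ is an absolute norm.

(b) If $N_1$ and $N_2$ are adapted at $(x,s)$, then some norm $N\le\min\{N_1,N_2\}$ is adapted at $(x,s)$.

*Proof.* (a) Apply $N$ to $|ff'|\le\frac12(\alpha f^2+\alpha^{-1}f'^2)$ and minimize over $\alpha>0$. The triangle inequality for $\widehat N$ follows by expanding $(f+f')^2$.

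(b) Let $N(g)=\inf\{N_1(g_1)+N_2(g_2):g=g_1+g_2\}$. This is an absolute norm between $\|\cdot\|$ and $\min\{N_1,N_2\}$. For every decomposition of $g$,
$$\widehat N(Qg)\le\widehat N_1(Qg_1)+\widehat N_2(Qg_2)\le N_1(g_1)+N_2(g_2).$$
Taking the infimum gives (3.6). ∎

**Lemma 4.** At every point of $\mathcal F^0$ there is an adapted norm $N\le32\sqrt K\|\cdot\|$.

*Proof.* Let $S$ be the set of last terms of chains. It is invariant under sign changes of coordinates and contains the Euclidean ball of radius $1/(32\sqrt K)$. It lies in the Euclidean unit ball, because Lemma 2 gives $\|g^k\|\le\|Qg^{k-1}\|^2\le1/256$ for $k\ge1$.

The closed convex hull of $S$ is therefore the unit ball of an absolute norm $N$ with
$$\|\cdot\|\le N\le32\sqrt K\|\cdot\|.$$
If $g\in S$, then $(Qg)^2\in S$, so $\widehat N(Qg)\le1$. Since $g\mapsto\widehat N(Qg)$ is a seminorm, this bound extends to the closed convex hull. This proves (3.6). ∎

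The matrix $Q$ changes after a step. The next lemma shows that an adapted norm can be carried along.

**Lemma 5.** Let $N$ be adapted at $(x,s)\in\mathcal F^0$. Let $u\ge\mu e$ with $\mu>0$, and suppose that
$$N(u-\sigma)\le\tau\mu,\qquad 0\le\tau\le\tfrac13.$$
Then the full-Newton step toward $u$ lies in $\mathcal F^0$, and $\sigma^+=\sqrt{x^+s^+}\le u$. Moreover, there is a norm $N^+$ adapted at $(x^+,s^+)$ such that
$$N^+\le4N,\qquad N^+\le32\sqrt K\|\cdot\|,\qquad N^+(u-\sigma^+)\le2\tau^2\mu. \tag{3.7}$$

*Proof.* Let $f=Q(u-\sigma)$ and $h=f/u$. By (3.6),
$$\widehat N(f)\le\tau\mu,\qquad \|h\|_\infty\le\widehat N(h)\le\tau\le\tfrac13.$$
Strict feasibility follows from (2.7). With $c=\sqrt{e-h^2}$, we have $\sigma^+=cu\le u$ and
$$N(u-\sigma^+)=N\Big(\frac{f^2}{u(e+c)}\Big)\le\frac{\tau^2\mu}{1+\sqrt{8/9}}. \tag{3.8}$$

The new scaling vector is $d^+=d\sqrt{(e+h)/(e-h)}$. Take any pair $(\Delta x,M\Delta x)$. Let $(p,r)$ be its coordinates at $(x,s)$, and let $(p',r')$ be its coordinates at $(x^+,s^+)$. From (2.4),
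$$c(p'+r')=(e-h)(p+r),\qquad c(p'-r')=(e+h)(p-r).$$
Solving for $p$ and $r'$ gives
$$p=cp'+hr,\qquad r'=cr-hp'.$$

By the first identity and Lemma 3(a),
$$N(p)\le N(p')+\widehat N(h)\widehat N(r)\le N(p')+\tfrac13N(p).$$
Thus $N(p)\le\frac32N(p')$. The second identity now yields
$$\widehat N(r')\le\widehat N(r)+\|p'\|_\infty\widehat N(h)\le\tfrac{11}6N(p').$$
It follows that $(11/6)^2N$ is adapted at $(x^+,s^+)$.

Using Lemma 3(b), combine this norm with the norm of Lemma 4 at $(x^+,s^+)$, and call the result $N^+$. Then (3.7) follows from (3.8) and
$$(11/6)^2<2\big(1+\sqrt{8/9}\big)<4.$$
This completes the proof. ∎

### 3.2. Convergence of the full-Newton iteration

We first keep the target fixed.

**Theorem 6.** Let $(x^0,s^0)\in\mathcal F^0$ satisfy
$$\delta_0=\delta(x^0,s^0;\omega)\le\frac1{96\sqrt{K\rho}}.$$
Then the full-Newton iterates $(x^k,s^k)$ stay in $\mathcal F^0$, converge to the solution of (2.1), and satisfy
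$$\delta(x^k,s^k;\omega)\le\tfrac12\big(64\sqrt{K\rho}\,\delta_0\big)^{2^k}\le\tfrac12\big(\tfrac23\big)^{2^k}.$$

*Proof.* Let $u=\sqrt\omega$, $\mu=\min u$ and $\sigma^k=\sqrt{x^ks^k}$. The norm $N_0$ of Lemma 4 satisfies
$$N_0(u-\sigma^0)\le\tau_0\mu,\qquad \tau_0:=32\sqrt{K\rho}\,\delta_0\le\tfrac13.$$
Repeated use of Lemma 5 gives strict feasibility and adapted norms $N_k$ with
$$N_k(u-\sigma^k)\le\tau_k\mu,\qquad \tau_k:=\tfrac12(2\tau_0)^{2^k}.$$
Hence $\delta(x^k,s^k;\omega)\le\|u-\sigma^k\|/\mu\le\tau_k$.

By (2.7), the ratios $x^{k+1}/x^k$ and $s^{k+1}/s^k$ equal $(u\pm f)/\sigma^k$. Here $|f|$ and $|u-\sigma^k|$ are at most $\tau_k\mu e$, and $\sigma^k\ge\frac23\mu e$. So these positive ratios differ from $e$ by at most $3\tau_k$ in each entry. Since $\sum_k\tau_k<\infty$, the iterates converge, and their limit solves (2.1). ∎

**Remark.** The classical direction, obtained from $\varphi(t)=t$, can be treated in the same way. It is the step toward $u'=u+(u-\sigma)^2/(2\sigma)\ge u$. If $N(u-\sigma)\le\tau\mu$ with $\tau\le1/12$, then $N(u'-u)\le\frac6{11}\tau^2\mu$. Lemma 5 gives
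$$N^+(u-\sigma^+)\le\big[2(\tfrac{23}{22})^2+\tfrac{24}{11}\big]\tau^2\mu\le5\tau^2\mu.$$
Thus that iteration converges whenever $\delta_0\le1/(384\sqrt{K\rho})$.

Adapted norms also control the solution as a function of complex weights.

**Theorem 7.** Suppose that (2.1) has a solution $(x,s)$. There is a holomorphic map $\zeta\mapsto(x(\zeta),s(\zeta))$ on the ball
$$\Big\{\zeta\in\mathbb C^n:\ \|\zeta\|<\frac1{128\sqrt{K\rho}}\Big\}$$
whose value at each real $\zeta$ is the solution for the weight vector $\omega(e+\zeta)$.

*Proof.* Let $u=\sqrt\omega$ and $\mu=\min u$, and let $N$ be the norm of Lemma 4 at $(x,s)$. Extend $N$ and $\widehat N$ to $\mathbb C^n$ by taking moduli. Splitting $p$ into real and imaginary parts gives $\widehat N(Qp)^2\le2N(p)^2$. Also, $\widehat N(p)^2\le\|p\|_\infty N(p)\le N(p)^2$. Hence the symmetric bilinear map
$$B(p,p')=\frac{(Qp)(Qp')-pp'}{2u}$$
satisfies $N(B(p,p'))\le\frac3{2\mu}N(p)N(p')$.

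On the stated ball, $N(u\zeta/2)\le\mu/8$. So the map $p\mapsto u\zeta/2+B(p,p)$ sends $\{N(p)\le\mu/4\}$ into itself, with Lipschitz constant at most $3/4$. Its iterates from $0$ are polynomials in $\zeta$. They converge uniformly to a holomorphic fixed point $p=p(\zeta)$. Define
$$x(\zeta)=d(u+p+Qp),\qquad s(\zeta)=(u+p-Qp)/d.$$
This pair satisfies the linear equations, and its product is $\omega(e+\zeta)$. For real $\zeta$, the vector $p$ is real, and $|p|$ and $|Qp|$ are at most $\mu e/4$. The pair is then positive. ∎

### 3.3. Complexity bound

We next let the target move, as in the target-following framework of Jansen, Roos, Terlaky and Vial [15]. One Newton step per target suffices.

**Theorem 8.** Let $(x^0,s^0)\in\mathcal F^0$ and $u^0=\sqrt{x^0s^0}$. Let $u^1,u^2,\dots$ satisfy
$$\|u^{k+1}-u^k\|\le\frac{\min u^k}{300\sqrt K},$$
and let $(x^{k+1},s^{k+1})$ be the full-Newton step from $(x^k,s^k)$ toward $u^{k+1}$. Then all iterates lie in $\mathcal F^0$, and $\sigma^k=\sqrt{x^ks^k}$ satisfies
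$$\sigma^k\le u^k,\qquad\|u^k-\sigma^k\|\le\tfrac18\min u^k.$$
In particular, if $x^0s^0$ is a multiple of $e$ and $0<\varepsilon<(x^0)^Ts^0$, then
$$\Big\lceil150\sqrt{Kn}\,\log\frac{(x^0)^Ts^0}\varepsilon\Big\rceil$$
full-Newton steps suffice to reach $x^Ts\le\varepsilon$.

*Proof.* Let $\mu_k=\min u^k$, so that $\mu_{k+1}\ge\frac{299}{300}\mu_k$. We maintain an adapted norm $N_k\le32\sqrt K\|\cdot\|$ with $N_k(u^k-\sigma^k)\le\mu_k/8$. Lemma 4 provides $N_0$. Given $N_k$, we have
$$N_k(u^{k+1}-\sigma^k)\le\big(\tfrac18+\tfrac{32}{300}\big)\mu_k\le\tfrac14\mu_{k+1}.$$
Lemma 5 with $\tau=1/4$ provides $N_{k+1}$.

For the last assertion, take $u^k=(1-\theta)^ku^0$ with $\theta=1/(300\sqrt{Kn})$. Then $(x^k)^Ts^k\le(1-\theta)^{2k}(x^0)^Ts^0$. ∎

We now return to Algorithm 1. Set
$$u(t)=\sqrt{\omega(t)},\qquad \mu=\sqrt{\min\omega},\qquad U=\sqrt{\max(x^0s^0)}.$$
Then $\mu e\le u(t)\le Ue$ and $1+4\kappa'=KU^2/\mu^2$.

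**Lemma 9.** Let $\theta\le1/(2500\sqrt{(1+4\kappa')n})$. Suppose that an iteration starts with parameter $t\in(0,1]$ at a point of $\mathcal F^0$, and that some norm $N$ adapted there satisfies
$$N(u(t)-\sigma)\le\sqrt t\,\mu/16. \tag{3.9}$$
Then both steps are strictly feasible, the same hypothesis holds at the start of the next iteration, and
$$\|x^ps^p-\omega\|\le\big(\max(x^0s^0)+\|x^0s^0-\omega\|\big)t. \tag{3.10}$$

*Proof.* Put $\vartheta=32\theta\sqrt{Kn}\,U/\mu\le0.0128$. Applying Lemma 5 to the corrector gives $\sigma^+\le u(t)$ and
$$N^+(u(t)-\sigma^+)\le t\mu/128. \tag{3.11}$$

The target of the predictor is $\bar u=(1-\theta t)\sigma^+$. By (3.11), $\bar u\ge\mu e/2$. By (3.7),
$$N^+(\bar u-\sigma^+)=\theta tN^+(\sigma^+)\le\vartheta t\mu. \tag{3.12}$$
We may therefore apply Lemma 5 with $\mu/2$ in place of $\mu$ and with $\tau=2\vartheta t$. The predictor is strictly feasible, $\sigma^p\le\bar u$, and there is a norm $N^p$ adapted at $(x^p,s^p)$ with
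$$N^p\le4N^+,\qquad N^p\le32\sqrt K\|\cdot\|,\qquad N^p(\bar u-\sigma^p)\le4\vartheta^2t^2\mu. \tag{3.13}$$

Let $t_p=(1-2\theta)t$. Since $u(t)^2\ge t(x^0s^0-\omega)\ge0$,
$$0\le u(t)-u(t_p)\le\frac{2\theta t(x^0s^0-\omega)}{u(t)}\le2\theta\sqrt t\,Ue.$$
The vector $\theta tu(t)$ also lies between $0$ and $2\theta\sqrt t\,Ue$. Hence $a=u(t_p)-(1-\theta t)u(t)$ satisfies $|a|\le2\theta\sqrt t\,Ue$, and so $N^p(a)\le2\vartheta\sqrt t\,\mu$. Now
$$u(t_p)-\sigma^p=a+(1-\theta t)(u(t)-\sigma^+)+(\bar u-\sigma^p).$$
Using (3.11) and (3.13), we obtain
$$N^p(u(t_p)-\sigma^p)\le\big(2\vartheta+\tfrac1{32}+4\vartheta^2\big)\sqrt t\,\mu\le0.058\sqrt t\,\mu\le\sqrt{t_p}\,\mu/16.$$
This is (3.9) for the next iteration.

Finally, (3.11)–(3.13) give
$$\|u(t)-\sigma^p\|\le\big(\tfrac1{128}+\vartheta+4\vartheta^2\big)t\mu\le t\mu/2.$$
Since $\sigma^p\le u(t)\le Ue$, it follows that $\|x^ps^p-\omega(t)\|\le U^2t$. Together with (2.3), this proves (3.10). ∎

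**Theorem 10.** Let $(x^0,s^0)\in\mathcal F^0$, $x^0s^0\ge\omega>0$ and $0<\varepsilon<\|x^0s^0-\omega\|$. With $\theta=1/(2500\sqrt{(1+4\kappa')n})$, Algorithm 1 remains strictly feasible and stops after at most
$$1+\Big\lceil1250\sqrt{(1+4\kappa')n}\,\log\frac{\max(x^0s^0)+\|x^0s^0-\omega\|}\varepsilon\Big\rceil$$
iterations.

*Proof.* Initially $u(1)=\sigma$, so (3.9) holds for the norm of Lemma 4. By induction, Lemma 9 applies to every iteration. In iteration $k$ we have $t=(1-2\theta)^{k-1}\le\exp(-2\theta(k-1))$, and the bound follows from (3.10). ∎

## 4. Worst-case examples

One family of matrices shows that Theorems 6, 7 and 10 cannot be improved in order. Let $n\ge2$, let $\ell\in\mathbb R^{n-1}$ be a unit vector, and set
$$M_\ell=\begin{bmatrix}I_{n-1}&0\\-2\sqrt K\,\ell^T&1\end{bmatrix}.$$
Write $\bar y$ for the first $n-1$ entries of $y\in\mathbb R^n$. Then $y_i(M_\ell y)_i=y_i^2$ for $i<n$, while
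$$y_n(M_\ell y)_n=y_n^2-2\sqrt K\,y_n\ell^T\bar y\ge-K\|\bar y\|^2.$$
So $M_\ell$ is a $P_*(\kappa)$-matrix.

Given $\sigma>0$, we take $x^0=s^0=\sigma$ and $q=\sigma-M_\ell\sigma$. Every feasible point has $x_i=s_i$ for $i<n$. At the initial point, $d=e$ and
$$Qp=\big(0,\dots,0,\sqrt K\,\ell^T\bar p\big)^T. \tag{4.1}$$

**Example 1.** Take any $\omega>0$, with coordinates ordered so that $\omega_1=\max\omega$ and $\omega_n=\min\omega$. Let $u=\sqrt\omega$ and $\ell=(1,0,\dots,0)^T$. For $\delta>0$, choose
$$\sigma=((1+\delta)u_1,u_2,\dots,u_n)^T.$$
The initial proximity is $\delta$. By (2.7) and (4.1), the full-Newton step toward $u$ gives $x_i^+=s_i^+=u_i$ for $i<n$, and
$$x_n^+=u_n\big(1-\sqrt{K\rho}\,\delta\big),\qquad s_n^+=u_n\big(1+\sqrt{K\rho}\,\delta\big).$$
The step leaves $\mathcal F^0$ as soon as $\delta\ge1/\sqrt{K\rho}$. Together with Theorem 6, this proves the main result.

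**Theorem 11.** For every $n\ge2$, every $\kappa\ge0$ and every positive $\omega\in\mathbb R^n$,
$$\frac1{96}\sqrt{\frac{\min\omega}{(1+4\kappa)\max\omega}}\ \le\ \delta^*(\kappa,\omega)\ \le\ \sqrt{\frac{\min\omega}{(1+4\kappa)\max\omega}}.$$

Example 1 also explains why a different norm is needed. For $\delta<1/\sqrt{K\rho}$, the new proximity is exactly $1-\sqrt{1-K\rho\delta^2}$. This is the bound of [5, Lemma 5], with $K\rho$ in place of $1+4\kappa'$, and it exceeds $\delta$ whenever $\delta>2/(K\rho+1)$. Thus an argument that requires the proximity to decrease at every step cannot certify a radius larger than $2/(K\rho+1)$. Within the radius of Theorem 6, the proximity can first rise from order $1/\sqrt{K\rho}$ to a constant, and the iteration still converges.

**Example 2.** Keep $\omega$ and $\ell$ from Example 1, and take $\sigma=u$. Along $\zeta=(\zeta_1,0,\dots,0)$, the solution for the weights $\omega(e+\zeta)$ satisfies
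$$x_1^2=u_1^2(1+\zeta_1),\qquad\Big(\frac{x_n+s_n}2\Big)^2=u_n^2+K(x_1-u_1)^2.$$
These identities persist under analytic continuation.

Suppose that the solution is holomorphic for $|\zeta_1|<3/\sqrt{K\rho}$. The square of a holomorphic function has no simple zero. So the first identity forces this radius to be at most 1, and $x_1=u_1\sqrt{1+\zeta_1}$ with the principal root. The right side of the second identity then has a simple zero at
$$\zeta_1=\big(1+\mathrm i/\sqrt{K\rho}\big)^2-1,\qquad|\zeta_1|\le\sqrt{5/(K\rho)}.$$
This is a contradiction. The radius in Theorem 7 therefore has optimal order.

**Example 3.** Let $R\ge4$, and take
$$\ell=(1,\dots,1)^T/\sqrt{n-1},\qquad \sigma=(\sqrt R,\dots,\sqrt R,1)^T,\qquad \omega=e.$$
Then $x^0s^0\ge\omega$ and $1+4\kappa'=KR$.

**Theorem 12.** Let $n\ge2$, $\kappa\ge0$, $R\ge4$ and $0<\varepsilon<\|x^0s^0-\omega\|/12$. Run Algorithm 1 on Example 3 with any constant $\theta\in(0,\frac12)$. If the iterates remain strictly feasible, then the algorithm needs at least
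$$\frac14\sqrt{(1+4\kappa')(n-1)}\,\log\frac{\|x^0s^0-\omega\|}{12\varepsilon}$$
iterations.

*Proof.* The first corrector does not move. By (2.7) and (4.1), the first predictor gives
$$x_n^p=1-\theta-\theta\sqrt{KR(n-1)}.$$
Strict feasibility therefore requires
$$\theta<\frac1{1+\sqrt{(1+4\kappa')(n-1)}}\le\frac13. \tag{4.2}$$

For $i<n$ we always have $x_i=s_i$, so every step meets its target exactly in these coordinates. After iteration $k$, which uses $t=(1-2\theta)^{k-1}$, they satisfy
$$x_i^ps_i^p-1=(1-\theta t)^2\big(1+t(R-1)\big)-1\ge t(R-1-2\theta R)\ge\frac{tR}{12}.$$
Since $1-2\theta\ge\exp(-4\theta)$ on $[0,\frac13]$, it follows that
$$\|x^ps^p-\omega\|\ge\tfrac1{12}\exp(-4\theta k)\,\|x^0s^0-\omega\|.$$
The stopping criterion and (4.2) give the stated bound. ∎

Theorem 12 concerns Algorithm 1 only. Other target sequences avoid the polynomial dependence on the weights. In Theorem 8, first use the componentwise maxima $\max\{\sqrt{x^0s^0},\lambda e\}$, increasing $\lambda$ until it dominates both $\sqrt{x^0s^0}$ and $\sqrt\omega$. Then use $\max\{\sqrt\omega,\lambda e\}$ with $\lambda$ decreasing. Relative changes of $1/(300\sqrt{Kn})$ in $\lambda$ are allowed. The target $\sqrt\omega$ is thus reached in $O(\sqrt{Kn}\log(2\bar\rho))$ steps, where $\bar\rho$ is the ratio of the largest to the smallest of all entries of $x^0s^0$ and $\omega$. Lemma 5 then gives quadratic convergence.

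## 5. Conclusions

The worst-case convergence radius of the full-Newton iteration for $P_*(\kappa)$-WLCP has order $1/\sqrt{(1+4\kappa)\rho}$ in every dimension $n\ge2$. Up to a constant, it equals both the worst-case radius within which the first step is strictly feasible and the worst-case radius of holomorphy of the solution. For Algorithm 1, the factor $1+4\kappa'$ of [5] can be lowered to its square root, and with a constant update parameter no further. The absolute constants have not been optimized, and we leave open whether $\delta^*(\kappa,\omega)$ equals $1/\sqrt{(1+4\kappa)\rho}$ exactly.
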